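# Efficient Online Learning of Portfolios and Quantum States with Regret Governed by Approximate Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BISONS algorithms of Zimmert, Agarwal and Kale have regret $O(d^2\log^2T)$ for online portfolio selection and $O(d^3\log^2T)$ for learning quantum states with log loss, using $\tilde O(\mathrm{poly}(d))$ memory and time per round. Later work reached the worst-case rates $d\log T$ and $d^2\log T$. We show that an efficient algorithm can replace the ambient dimension by the effective dimension of the data. Suppose that, in hindsight, the returns are within a factor $1\pm\varepsilon$ of a sequence of rank $k$, and let $K$ be the least possible value of $k+\varepsilon\sqrt{kT}$. Our deterministic algorithm, HERONS, has regret $O(K\log(e+d/K)\log(dT))$ with $\tilde O(\mathrm{poly}(d))$ memory and time per round. It needs no gradient bound and no knowledge of the low-rank structure. For $T\ge d$ the bound never exceeds the worst-case rates in order, and it can be exponentially smaller in $d$. For portfolios it is optimal up to logarithmic factors for every $k$ and $\varepsilon$. A randomized variant has the same expected regret with memory $\tilde O(dK)$ and time $\tilde O(d\,\mathrm{poly}(K))$ per round.

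**Keywords:** online portfolio selection, quantum state learning, approximate rank

## 1 Introduction

In online portfolio selection (Cover, 1991), an investor divides wealth among $d$ assets on each of $T$ days. The returns are chosen by an adversary and may be zero. The regret is the logarithm of the ratio between the final wealth of the best constant-rebalanced portfolio and that of the investor. Replacing portfolios by density matrices, and returns by measurement operators, gives online learning of quantum states with log loss.

Zimmert, Agarwal and Kale (2022) obtained polylogarithmic regret for both problems at a cost of $\tilde O(\mathrm{poly}(d))$ per round. For portfolios, Jouanne, Santoni and Scullin (2026) have since reached the minimax order $d\log T$ at a cost independent of $T$. That order cannot be lowered uniformly over all inputs, but it can be very pessimistic. A large market may be driven by a few factors. In the quantum problem $d$ is exponential in the number of qubits, while local measurements span a space of polynomial dimension. Minimax algorithms need not benefit from such structure. If every return vector equals $(1,0,\dots,0)$, the regret of Cover's algorithm is $\log\binom{T+d-1}{d-1}$, its worst possible value.

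Our main result is an algorithm in the efficiency class of BISONS whose regret is governed by an effective dimension $K$ (Definition 1):
$$\mathrm{Reg}=O\big(K\log(e+d/K)\log(dT)\big).\tag{1}$$
Every sequence has $K\le d$ for portfolios and $K\le d^2$ for quantum states, so (1) contains the best known worst-case rates. In a market with $k$ unknown factors and adversarial relative noise $\varepsilon$, it gives regret $\tilde O(k+\varepsilon\sqrt{kT})$, and we prove a lower bound that matches up to logarithms. For local quantum measurements, it is polynomial in the number of qubits and logarithmic in $T$.

Our second result lets the computational cost scale with $K$ as well. Against an oblivious adversary, a sampled version of the algorithm satisfies (1) in expectation and stores only $\tilde O(K)$ past rounds, given a budget of order $K$.

| Algorithm | Portfolio regret | Quantum regret | Time per round |
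|---|---|---|---|
| VB-FTRL | $d\log T$ | $d^2\log T$ | $\tilde O(T\,\mathrm{poly}(d))$ |
| BISONS | $d^2\log^2T$ | $d^3\log^2T$ | $\tilde O(\mathrm{poly}(d))$ |
| Jouanne et al. | $d\log T$ | not treated | $\mathrm{poly}(d)$ |
| **HERONS** | (1), with $K\le d$ | (1), with $K\le d^2$ | $\tilde O(\mathrm{poly}(d))$ |
| **Sampled HERONS** | (1), in expectation | (1), in expectation | $\tilde O(d\,\mathrm{poly}(K))$ for portfolios |

*Table 1: Orders of regret and running time for $T\ge110d^2$.*

**Related work.** The minimax portfolio regret is $\frac{d-1}2\log T+O_d(1)$ (Ordentlich and Cover, 1998). Online Newton Step (Hazan et al., 2007) is efficient, but its regret scales with a gradient bound. Luo et al. (2018), Zimmert et al. (2022) and Mhammedi and Rakhlin (2022) removed that dependence, with regret $\tilde O(d^2)$. VB-FTRL (Jézéquel et al., 2022) and its quantum version (Tseng et al., 2025) have regret $O(d\log(dT))$ and $O(d^2\log(dT))$, and store the whole history. Li and Tseng (2026) showed that the exponent 2 is necessary in the quantum case. All of these guarantees are at least linear in $d$, even for data of rank one.

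Hazan et al. (2016) introduced low-rank and approximately low-rank experts for bounded linear losses, where the regret grows like $\sqrt T$ even at exact rank. Luo et al. (2016) and Calandriello et al. (2017) adapt Online Newton Step to the rank or spectrum of the data under Lipschitz assumptions, which fail for the log loss. Section 4 identifies the earlier ideas that we use.

**Notation.** We write $\langle X,Y\rangle=\mathrm{Tr}(XY)$ for Hermitian matrices, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The operator $V\otimes V$ maps $X$ to $\langle V,X\rangle V$. We assume $d\ge2$ and put $L=\log(4dT)\ge2$. The notation $\tilde O$ hides powers of $L$. Memory is counted in real numbers and time in real operations, including logarithms. An eigendecomposition is charged $\tilde O(d^3)$.

## 2 Problem setting

**Portfolios and quantum states.** Let $\mathcal V$ be the space of real diagonal $d\times d$ matrices (portfolios) or of Hermitian $d\times d$ matrices (quantum states). Its real dimension $n$ is $d$ or $d^2$ respectively. Let $\mathcal A=\{X\in\mathcal V:X\succeq0,\ \mathrm{Tr}X=1\}$. In round $t$ the learner plays $X_t\in\mathcal A$ and then sees a nonzero positive semidefinite (PSD) matrix $R_t\in\mathcal V$. The regret is
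$$\mathrm{Reg}=\max_{U\in\mathcal A}\sum_{t=1}^T\log\frac{\langle R_t,U\rangle}{\langle R_t,X_t\rangle}.$$

**Definition 1.** Let $0\le\varepsilon\le\frac12$. A *$(k,\varepsilon)$-model* of $R_1,\dots,R_T$ is a sequence of PSD matrices $\bar R_t\in\mathcal V$ that spans a space of dimension at most $k$ and satisfies
$$(1-\varepsilon)\bar R_t\preceq R_t\preceq(1+\varepsilon)\bar R_t\qquad\text{for all }t.$$
The *effective dimension* $K$ is the minimum of $k+\varepsilon\sqrt{kT}$ over all models.

Taking $\bar R_t=R_t$ shows that $1\le K\le n$. The definition does not bound the returns away from zero. Two examples follow.

* *Factor markets.* Suppose that asset $i$ returns $(1+\xi_{t,i})\sum_{j\le k}\alpha_{ij}\phi_{t,j}$, with arbitrary nonnegative loadings and factors and $|\xi_{t,i}|\le\varepsilon$. Then $K\le k+\varepsilon\sqrt{kT}$. Each asset or day that violates the model adds at most one to $k$.
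* *Local measurements.* If each $R_t$ is a linear combination of Pauli strings of weight at most $\ell$ on $\log_2d$ qubits, then $K\le(1+3\log_2d)^\ell$.

**Normalization.** We assume throughout that
$$\mathrm{Tr}R_t=1,\qquad R_t\succeq I/(2dT).\tag{2}$$
This costs at most 1 in regret. Indeed, rescaling $R_t$ changes neither the regret nor $K$. Next, let $\mathcal S(X)=(1-\frac1{2T})X+\frac{\mathrm{Tr}X}{2dT}I$. This map is linear and preserves the PSD order, so it maps models to models. Feed $\mathcal S(R_t)$ to the algorithm and play $\mathcal S(X_t)$. The claim follows from $\langle R_t,\mathcal S(X_t)\rangle=\langle\mathcal S(R_t),X_t\rangle$ and $\langle\mathcal S(R_t),U\rangle\ge(1-\frac1{2T})\langle R_t,U\rangle$.

## 3 Algorithm

HERONS (Hinged, Entropy-Regularized Online Newton Step) takes $T$ and a guess $\lambda\in[1,2n]$ for $K$. Its other parameters are
$$c=\min\Big\{\frac12,\frac\lambda d\Big\},\quad\sigma=\frac1{24},\quad M=\frac{2+\log(1/c)}\sigma,\quad\beta=\frac{1-c}M,\quad\delta=\frac\sigma T,\quad N=\lceil3\cdot10^5\lambda L\rceil.$$
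We have not optimized the constants. The regularizer combines a weak barrier with the entropy:
$$\psi(X)=-3c\log\det(dX)+M\lambda\,\mathrm{Tr}\big(X\log(dX)\big).$$
We use two convex, continuously differentiable functions on $\mathbb R$:
$$q(y)=\begin{cases}-y+y^2/2,&y\le1,\\-1/2,&y\ge1,\end{cases}\qquad\chi(y)=\begin{cases}q(y),&y\le\sigma,\\q(\sigma)-\sigma(1-\sigma)\log(y/\sigma),&y\ge\sigma.\end{cases}$$

The algorithm needs only approximate minimizers. A positive definite $X\in\mathcal A$ is a *leader* of $F$ if
$$\langle\nabla F(X),Y-X\rangle\ge-\delta\qquad\text{for all }Y\in\mathcal A.$$
The algorithm runs in epochs, and rounds are numbered from 1 within each epoch.

> **Algorithm 1: one epoch of HERONS.** Set $X_1=I/d$ and $F_0=\psi$. For $t=1,2,\dots$:
>
> 1. Play $X_t$ and receive $R_t$. Put $z_t(X)=\langle R_t,X\rangle/\langle R_t,X_t\rangle-1$.
> 2. Let $X_{t+1}$ be a leader of $F_{t-1}-cz_t+M\chi(\beta z_t)$.
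> 3. If $\beta z_t(X_{t+1})\le\sigma$, set $\theta_t=\beta$. Otherwise set $\theta_t=\sigma/z_t(X_{t+1})$ and call the round *damped*. Put $\zeta_t=\theta_tz_t$ and $\hat f_t=-cz_t+Mq(\zeta_t)$, and declare round $t$ *live*.
> 4. *Retire* every live round $s$ with $\zeta_s(X_{t+1})\ge1$. From now on, its surrogate is $\hat f_s=-cz_s-M/2$.
> 5. Set $F_t=\psi+\sum_{s\le t}\hat f_s$, using the current surrogates.
> 6. Let $Q_t=\#\{\text{retired rounds}\}+\sum_{s\text{ live}}\zeta_s(X_{t+1})^2$. If $Q_t\ge N$, discard everything and start a new epoch.

For later use, define
$$V_t=\nabla\zeta_t=\frac{\theta_tR_t}{\langle R_t,X_t\rangle},\qquad a_t=\zeta_t(X_{t+1}),\qquad b_t=\max\{a_t,\delta\}.$$
Then $0<\theta_t\le\beta\le\frac1{48}$ and $\delta\le b_t\le\sigma$, with $a_t=b_t=\sigma$ in damped rounds. By (2), $\mathrm{Tr}V_t\le dT/24$.

**Theorem 2.** *Suppose that $K\le\lambda$. Over an epoch of length $\tau$, the regret of Algorithm 1 against every comparator is at most $\frac M{10}(N-Q_\tau)$. This is at most $0$ if the epoch ends in a reset, and it is always $O(\lambda\log(e+d/\lambda)\log(dT))$.*

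To remove the guess, run one copy for each $\lambda\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Play the average of their actions, weighted by their current wealths.

**Corollary 3 (main result).** *For both problems, all $d\ge2$ and $T\ge1$, and every sequence $R_1,\dots,R_T$, this deterministic algorithm satisfies*
$$\mathrm{Reg}=O\big(K\log(e+d/K)\log(dT)\big).$$
*It uses $\tilde O(\mathrm{poly}(d))$ memory and time in every round.*

**Runtime.** The objective $F_t$ appears to require the whole history. Appendix C shows that all but $\tilde O(n^2)$ rounds can be merged into one quadratic, and that leaders can be computed efficiently.

### 3.1 Extension to small memory

*Sampled HERONS* keeps the curvature of only a few rounds. After step 3, let $\Lambda_t$ be the affine function tangent to $\hat f_t$ at $X_{t+1}$, and put
$$p_t=\min\{1,\ b_t+L\|V_t\|/T\}.$$
With probability $p_t$, the round is *kept* and gets weight $\omega_t=1/p_t$. Otherwise $\omega_t=0$, and the round counts as neither live nor retired. Step 5 becomes
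$$F_t=\psi+\sum_{s\le t}\big(\omega_s\hat f_s+(1-\omega_s)\Lambda_s\big).\tag{3}$$
In step 6, the epoch ends when the number $m_t$ of kept rounds, live or retired, reaches $N$.

**Theorem 4.** *Given a budget $\bar K\in[1,n]$, mix copies of Sampled HERONS with $\lambda\in\{1,2,4,\dots,2^{\lceil\log_2\bar K\rceil}\}$ by wealth. The memory is $\tilde O(n\bar K)$. The time per round is $\tilde O(d\,\mathrm{poly}(\bar K))$ for portfolios and $\tilde O(d^3\,\mathrm{poly}(\bar K))$ for quantum states. On every sequence fixed in advance with $K\le\bar K$,*
$$\mathbb E\,\mathrm{Reg}=O\big(K\log(e+d/K)\log(dT)\big).$$

## 4 Overview of the Analysis

We analyze both versions together. Apart from the reset rule, Algorithm 1 is the case $p_t=\omega_t=1$ of (3). Fix an epoch of length $\tau$. For each kept round $s$, let $\mu_s(X)=\min\{\zeta_s(X),1\}$ if $s$ is live at the end of the epoch, and $\mu_s(X)=1$ if it is retired. The lemmas of this section are proved in Appendix B.

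**Intuition for the regret bound.** A log barrier of constant weight contributes about $d\log T$ to the regret bound, whatever the rank. We therefore lower its weight to about $K/d$. One round can then move the iterate a long way, and the curvature collected from earlier rounds can disappear. Damping handles the first problem by limiting the cost of any round to a small fraction of $M$. Retirement handles the second. It does not move the leader, because $q$ is flat beyond 1, and it leaves the surrogate below the true loss by a margin of order $M$.

**Lemma 5.** *For every kept round $s$ and every $U\in\mathcal A$, the final surrogate satisfies*
$$\log(1+z_s(U))+\hat f_s(U)\le Mb_s-\tfrac M4\mu_s(U)^2.$$

Each retired round therefore pays for itself. Given a positive definite $U\in\mathcal A$, the only rounds left to pay for are
$$G=\{s\le\tau:\ s\text{ is live at the end of the epoch and }\zeta_s(U)<1\}.$$

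**Lemma 6.** *Let $\Delta=\sum_{s\le\tau}(1-\omega_s)\big(\log(1+z_s(U))+\Lambda_s(U)+2Mb_s\big)$. Then*
$$\sum_{s\le\tau}\log(1+z_s(U))\le\psi(U)+1+\Delta+3M\sum_{s\in G}\omega_sb_s-\frac M{10}\max\{Q_\tau,\ m_\tau-|G|\}.$$

The surrogate of a round in $G$ is quadratic at all later iterates. This lets us apply a determinant argument in hindsight to the model $\bar R_t$, which the algorithm never sees. The entropy absorbs the difference between the model and the data.

**Lemma 7.** *Suppose that $K\le\lambda$, and let $W=\|\sum_{s\in G}\omega_sV_s\|$. Then*
$$\sum_{s\in G}\omega_s\|V_s\|\le3\lambda W,\qquad\sum_{s\in G}\omega_sb_s\le\delta\sum_{s\le\tau}\omega_s+600\lambda L\Big(1+\frac WT\Big).$$

The optimality condition for the best comparator gives $W=O(T)$, in expectation for the sampled version. The regret bounds follow.

**Comparison with earlier algorithms.** Quadratic surrogates and the determinant argument come from Hazan et al. (2007). Epochs of nonpositive regret come from Zimmert et al. (2022), building on Luo et al. (2018). The BISONS analysis also uses a quadratic with a linear extension. Jouanne et al. (2026) merge rounds of small leverage and reset when a sum of squared displacements is large. Step 6 and Appendix C use those two ideas. Weak insertion and later deletion of constraints appear in Vaidya's (1996) cutting-plane method. Sampling curvature by online leverage appears in Cohen et al. (2016) and Calandriello et al. (2017).

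The new ingredients are the damping and retirement rules with their accounting (Lemmas 5 and 6), and the comparison with a hidden model (Lemma 7). They replace the linear bias of BISONS and the volumetric term used by Jézéquel et al. and Jouanne et al.

## 5 Lower bound for approximately low-rank markets

**Theorem 8.** *Let $1\le k\le\min\{d,T\}$ and $0\le\varepsilon\le\frac12$. There is a distribution over portfolio return sequences, each having a $(k,\varepsilon)$-model, under which every algorithm has expected regret $\Omega(\min\{d,\ k+\varepsilon\sqrt{kT}\})$.*

The proof is in Appendix D. Thus, for portfolios, Corollary 3 is optimal up to its two logarithmic factors, even among inefficient algorithms. For $\varepsilon=0$ and $k\ge2$, the bound of Ordentlich and Cover on $k$ assets shows that the factor $\log T$ is also necessary as $T\to\infty$.

## 6 Conclusion

For portfolios and quantum states with arbitrary returns, an efficient algorithm can pay for the effective dimension of the data in place of the ambient dimension. Sampling gives a corresponding saving in memory and time. We do not know whether the factor $\log(e+d/K)$ can be removed efficiently, or whether Theorem 4 can be derandomized. Our cost per round contains powers of $\log T$, as that of BISONS does. Jouanne et al. avoid these for their worst-case portfolio bound.

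## Appendix A. Preliminary definitions and properties

For positive definite $X,Y\in\mathcal A$, let $J(X,Y)=\langle Y-X,\log Y-\log X\rangle$ and $\Xi(X,Y)=(Y^{1/2}-X^{1/2})^2$.

**Lemma 9.** *We have $\|Y-X\|_F^2\le J(X,Y)$ and $4\,\mathrm{Tr}\,\Xi(X,Y)\le J(X,Y)$. If $P\succeq0$ and $-\varepsilon P\preceq E\preceq\varepsilon P$, then*
$$\langle E,Y-X\rangle^2\le2\varepsilon^2\langle P,X+Y\rangle\,\langle P,\Xi(X,Y)\rangle.$$

*Proof.* Let $(x_i,u_i)$ and $(y_j,v_j)$ be the eigenpairs of $X$ and $Y$. For real functions $f,g$,
$$\langle f(Y)-f(X),\,g(Y)-g(X)\rangle=\sum_{i,j}|u_i^*v_j|^2\,(f(y_j)-f(x_i))(g(y_j)-g(x_i)).$$
So the first two claims reduce to the scalar inequalities
$$(y-x)(\log y-\log x)\ge\max\{(y-x)^2,\ 4(\sqrt y-\sqrt x)^2\},\qquad x,y\in(0,1].$$
The first holds because $\log'\ge1$ on $(0,1]$. The second is Cauchy–Schwarz applied to $\int_x^yv^{-1/2}dv$.

For the last claim, write $E=P^{1/2}CP^{1/2}$ with $\|C\|\le\varepsilon$, and put $A=X^{1/2}$, $B=Y^{1/2}$. Since $\mathrm{Tr}(E(BA-AB))$ is purely imaginary,
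$$|\langle E,Y-X\rangle|=\big|\mathrm{Re}\,\mathrm{Tr}\big((B+A)E(B-A)\big)\big|\le\varepsilon\|P^{1/2}(B+A)\|_F\,\|P^{1/2}(B-A)\|_F.$$
The square of the first norm is at most $2\langle P,X+Y\rangle$. The square of the second equals $\langle P,\Xi(X,Y)\rangle$. ∎

The next lemma is a matrix form of the standard $\ell_1$ sensitivity bound (see Dasgupta et al., 2009).

**Lemma 10.** *If PSD matrices $P_1,\dots,P_m\in\mathcal V$ span a space of dimension at most $k$, then $\sum_s\|P_s\|\le k\|\sum_sP_s\|$.*

*Proof.* The vectors $y(X)=(\langle P_s,X\rangle)_s$, for $X\in\mathcal V$, form a subspace of $\ell_1^m$ of dimension at most $k$. By Auerbach's lemma, it has a basis of unit vectors $y^j$ in which every coefficient of a vector $y$ has absolute value at most $\|y\|_1$. For $X\in\mathcal A$ we have $\|y(X)\|_1\le\|\sum_rP_r\|$. Hence
$$\|P_s\|=\max_{X\in\mathcal A}y(X)_s\le\Big\|\sum_rP_r\Big\|\sum_j|y^j_s|.$$
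Sum over $s$. ∎

**Lemma 11 (matrix Chernoff bound).** *Let $Y_1,\dots,Y_T$ be $d\times d$ random matrices adapted to a filtration $(\mathcal F_s)$. Suppose that $0\preceq Y_s\preceq I$ and $\sum_s\mathbb E[Y_s\mid\mathcal F_{s-1}]\preceq uI$ almost surely. Then $\mathbb E\|\sum_sY_s\|\le(e-1)u+\log d$.*

*Proof.* Tropp (2012, Corollary 3.3) shows that $\mathbb E\,\mathrm{Tr}\,e^{A+Y}\le\mathrm{Tr}\exp(A+\log\mathbb Ee^Y)$ for a fixed Hermitian $A$ and a random Hermitian $Y$. If $0\preceq Y\preceq I$, then $\log\mathbb Ee^Y\preceq\mathbb Ee^Y-I\preceq(e-1)\mathbb EY$. Applying this conditionally at each step gives
$$\mathbb E\,\mathrm{Tr}\exp\sum_s\big(Y_s-(e-1)\mathbb E[Y_s\mid\mathcal F_{s-1}]\big)\le d.$$
By Jensen's inequality, the expected largest eigenvalue of the exponent is at most $\log d$. ∎

## Appendix B. HERONS detailed analysis

### B.1 Proof of Lemma 5

Write $z=z_s(U)>-1$ and $\zeta=\theta_sz\ge-\beta$. Maximizing over $z$ gives
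$$\log(1+z)-cz\le\log(1/c)=M\sigma-2.\tag{4}$$

*Case 1: $s$ is retired, or $\zeta\ge1$.* Then $\mu_s(U)=1$ and $\hat f_s(U)=-cz-M/2$. By (4), the left side of the lemma is at most $M\sigma-M/2\le-M/4$.

*Case 2: $s$ is live and undamped, and $\zeta<1$.* Since $c+M\beta=1$, the left side equals $\log(1+z)-z+M\zeta^2/2$. We have $z-\log(1+z)=z^2\int_0^1\frac v{1+vz}\,dv$, and the integral decreases in $z$. As $z<1/\beta$ and $1/\beta\ge M\ge48$,
$$z-\log(1+z)\ge\zeta^2\Big(\frac1\beta-\log\big(1+\tfrac1\beta\big)\Big)\ge\frac34M\zeta^2.$$
So the left side is at most $-M\zeta^2/4$.

*Case 3: $s$ is live and damped, and $\zeta<1$.* By (4), the left side plus $M\zeta^2/4$ is at most $M\sigma-2+M(-\zeta+\frac34\zeta^2)$. The last term is nonpositive for $\zeta\in[0,1]$, and at most $\frac74M\beta\le2$ for $\zeta\in[-\beta,0]$. The total is therefore at most $M\sigma=Mb_s$. ∎

### B.2 Auxiliary lemma

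**Lemma 12.** *For any set $\mathcal I$ of rounds of the game, there is a positive definite $U\in\mathcal A$, depending only on $(R_s)_{s\in\mathcal I}$, whose total loss on $\mathcal I$ is within 1 of the minimum and which satisfies*
$$\psi(U)\le2M\lambda L,\qquad\sum_{s\in\mathcal I:\ \zeta_s(U)<1}V_s\preceq4TI.$$

*Proof.* Let $U^\circ$ minimize the total loss on $\mathcal I$, and put $U=\mathcal S(U^\circ)$. The loss increases by at most $-T\log(1-\frac1{2T})\le1$. Since $cd\le\lambda$,
$$\psi(U)\le3cd\log(2T)+M\lambda\log d\le2M\lambda L.$$
First-order optimality of $U^\circ$ gives $\sum_{s\in\mathcal I}R_s/\langle R_s,U^\circ\rangle\preceq|\mathcal I|\,I$. Hence $\sum_{s\in\mathcal I}R_s/\langle R_s,U\rangle\preceq2TI$. Finally, $V_s=(\theta_s+\zeta_s(U))R_s/\langle R_s,U\rangle$, and the coefficient is at most 2 when $\zeta_s(U)<1$. ∎

### B.3 Stability lemmas

Put $H_t=X_{t+1}-X_t$ and $J_t=J(X_t,X_{t+1})$.

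**Lemma 13.** *Let $\Phi$ be convex and differentiable on $\mathcal V$. Suppose that $X_t$ is a leader of $\psi+\Phi$ and that $X_{t+1}$ is a leader of $\psi+\Phi-cz_t+M\chi(\beta z_t)$. Define $\hat f_t$ as in step 3. Then $X_{t+1}$ is a leader of $\psi+\Phi+\hat f_t$, and*
$$cz_t(X_{t+1})\le Mb_t,\qquad M\lambda J_t+\langle\nabla\Phi(X_{t+1})-\nabla\Phi(X_t),H_t\rangle\le3Mb_t.$$

*Proof.* Let $z=z_t(X_{t+1})$. The first claim follows from $\beta\chi'(\beta z)=\theta_tq'(\theta_tz)$. This is clear in an undamped round. In a damped round, both sides equal $-\sigma(1-\sigma)/z$.

Let $D=\langle\nabla\Phi(X_{t+1})-\nabla\Phi(X_t),H_t\rangle\ge0$ and $B=\langle X_t^{-1}-X_{t+1}^{-1},H_t\rangle$. Test each of the two leader inequalities at the other point, and add them. This gives
$$3cB+M\lambda J_t+D\le2\delta+cz+Ma_t(1-a_t)\le2\delta+cz+Mb_t.\tag{5}$$
Let $\nu_i$ be the eigenvalues of $X_t^{-1/2}X_{t+1}X_t^{-1/2}$. Then $B=\sum_i(\nu_i+\nu_i^{-1}-2)$ is a sum of nonnegative terms, and $1+z\le\max_i\nu_i$. Hence $B\ge\max\{0,z-1\}$.

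In a damped round, (5) now gives $2cz\le3c+2\delta+M\sigma\le2M\sigma=2Mb_t$. In an undamped round, $cz=\frac c{1-c}Ma_t\le Mb_t$. Substituting $cz\le Mb_t$ and $2\delta\le Mb_t$ into (5) proves the last claim. ∎

Neither the weighting in (3) nor a retirement changes the value or the gradient of the objective at $X_{t+1}$. Since $X_1$ minimizes $\psi$, induction with $\Phi=F_{t-1}-\psi$ shows that $X_{t+1}$ is a leader of $F_t$ for every $t$.

**Proof of Lemma 7.** Fix a model with $k+\varepsilon\sqrt{kT}\le\lambda$. Put
$$\bar V_s=\frac{\theta_s\bar R_s}{\langle R_s,X_s\rangle},\qquad E_s=V_s-\bar V_s,\qquad\rho=\frac{\varepsilon^2W}\lambda.$$
Then $-\varepsilon\bar V_s\preceq E_s\preceq\varepsilon\bar V_s$ and $\frac23V_s\preceq\bar V_s\preceq2V_s$. Together with Lemma 10, this gives
$$\sum_{s\in G}\omega_s\bar V_s\preceq2WI,\qquad\sum_{s\in G}\omega_s\|\bar V_s\|\le2kW.\tag{6}$$
The first claim follows.

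For the second claim, rounds with $a_t<\delta$ contribute at most $\delta\sum_s\omega_s$. So fix $t\in G$ with $a_t\ge\delta$, for which $b_t=a_t=\langle V_t,H_t\rangle$. Let $G_t=\{s\in G:s\le t\}$.

*Curvature of the surviving rounds.* A round $s\in G_t$ is never retired, so $\zeta_s<1$ at both $X_t$ and $X_{t+1}$. Its surrogate is therefore quadratic between these points, and all other terms of the objective are convex. Apply Lemma 13 for the rounds $s<t$, and use $\omega_t\le1/b_t$ for $s=t$. We obtain
$$\lambda J_t+\sum_{s\in G_t}\omega_s\langle V_s,H_t\rangle^2\le4b_t.\tag{7}$$

*The noise.* Let $\Xi=\Xi(X_t,X_{t+1})$. By Lemma 9 and (7), $\mathrm{Tr}\,\Xi\le b_t/\lambda$. For $s\in G_t$, the quantity $\langle V_s,X\rangle=\theta_s+\zeta_s(X)$ is at most 2 at both iterates. Hence $\langle\bar V_s,X_t+X_{t+1}\rangle\le8$, and Lemma 9 gives $\langle E_s,H_t\rangle^2\le16\varepsilon^2\langle\bar V_s,\Xi\rangle$. With (6), this yields
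$$\sum_{s\in G_t}\omega_s\langle E_s,H_t\rangle^2\le32\rho b_t,\qquad\langle E_t,H_t\rangle^2\le\frac{16\varepsilon^2}\lambda\|\bar V_t\|\,b_t.\tag{8}$$

*The model.* For every $r\in G$, define the operator $\bar A_r=\mathrm{Id}+\sum_{s\in G,\,s\le r}\omega_s\bar V_s\otimes\bar V_s$ on $\mathcal V$ and the leverage $\ell_r=\omega_r\langle\bar V_r,\bar A_r^{-1}\bar V_r\rangle$. Since $\|H_t\|_F^2\le\lambda J_t$, inequalities (7) and (8) give
$$\langle H_t,\bar A_tH_t\rangle\le(8+64\rho)b_t.$$
Now use $b_t^2\le2\langle\bar V_t,H_t\rangle^2+2\langle E_t,H_t\rangle^2$, with Cauchy–Schwarz for the first term and (8) for the second. After multiplying by $\omega_t/b_t$,
$$\omega_tb_t\le(16+128\rho)\ell_t+\frac{32\varepsilon^2}\lambda\,\omega_t\|\bar V_t\|.\tag{9}$$

*Summation.* Adding round $r$ multiplies the determinant of $\bar A$ by $(1-\ell_r)^{-1}\ge e^{\ell_r}$. The final operator differs from the identity by an operator of rank at most $k$. Since $\omega_s\le1/\delta=24T$ and $\|\bar V_s\|_F\le dT$,
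$$\sum_{r\in G}\ell_r\le k\log(1+24d^2T^4)\le4kL.$$
By this and (6), the right sides of (9) sum to at most $(64+512\rho)kL+64\rho k\le600kL(1+\rho)$. Finally, $k\le\lambda$, and $k\rho\le\lambda W/T$ because $k\varepsilon^2T\le\lambda^2$. ∎

### B.4 Main proofs

**Proof of Lemma 6.** Convexity, the leader property of $X_t$, Lemma 13 and $q(a_t)\ge-b_t$ give
$$F_t(X_{t+1})=F_{t-1}(X_{t+1})-cz_t(X_{t+1})+Mq(a_t)\ge F_{t-1}(X_t)-\delta-2Mb_t.$$
Since $F_0(X_1)=0$, we get $F_\tau(X_{\tau+1})\ge-\tau\delta-2M\sum_sb_s$.

The function $q$ is convex with the 1-Lipschitz derivative $q'(y)=\min\{y,1\}-1$. Hence
$$q(y)-q(x)-q'(x)(y-x)\ge\tfrac12\big(q'(y)-q'(x)\big)^2.$$
For kept rounds, write $u_s=\mu_s(U)$ and $x_s=\mu_s(X_{\tau+1})$. These are equal for retired rounds. The leader property of $X_{\tau+1}$ and $(\tau+1)\delta\le1$ now give
$$F_\tau(U)\ge-1-2M\sum_sb_s+\frac M2\sum_{s\text{ kept}}\omega_s(u_s-x_s)^2.\tag{10}$$
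By (3),
$$\sum_s\log(1+z_s(U))=\psi(U)-F_\tau(U)+\sum_s\omega_s\big[\log(1+z_s)+\hat f_s\big](U)+\sum_s(1-\omega_s)\big[\log(1+z_s)+\Lambda_s\big](U).$$
By (10) and Lemma 5, the right side is at most
$$\psi(U)+1+\Delta+M\sum_{s\text{ kept}}\omega_s\Big(3b_s-\frac{u_s^2}8\Big)-M\sum_{s\text{ kept}}\omega_s\Big(\frac{u_s^2}8+\frac{(u_s-x_s)^2}2\Big).$$

Every kept round has $\omega_s\ge1$, and a kept round outside $G$ has $u_s=1$. Since $3b_s\le\frac18$, the first sum is at most $3\sum_{s\in G}\omega_sb_s$. The second sum is at least $(m_\tau-|G|)/8$. It is also at least $Q_\tau/10$, because $u^2/8+(u-x)^2/2\ge x^2/10$ and $Q_\tau=\sum_sx_s^2$. ∎

**Proof of Theorem 2.** Take $U$ from Lemma 12, with $\mathcal I$ the rounds of the epoch. All weights equal 1, so $\Delta=0$ and $W\le4T$. By Lemmas 6 and 7, the regret over the epoch is at most
$$2+2M\lambda L+3M(1+3000\lambda L)-\frac M{10}Q_\tau\le\frac M{10}(N-Q_\tau).$$
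Finally, $M=O(\log(e+d/\lambda))$ and $N=O(\lambda L)$. ∎

**Proof of Corollary 3.** One copy has $K\le\lambda<2K$. Summing Theorem 2 over its epochs bounds its regret by $MN/10$, which is of order (1). The wealth of the mixture is the average of the wealths of the copies. Mixing therefore adds at most $\log(1+\lceil\log_2n\rceil)=O(L)$, and the normalization (2) adds at most 1. The cost is bounded in Appendix C. ∎

**Proof of Theorem 4.** Consider the copy with $K\le\lambda<2K$. Take $U$ from Lemma 12, with $\mathcal I$ the set of all $T$ rounds. The sequence is fixed in advance, so $U$ is not random.

Fix an epoch and condition on the history before it. The event $\{s\le\tau\}$ and the quantities $z_s,\zeta_s,V_s,\Lambda_s,b_s,p_s$ are determined before $\omega_s$ is drawn, and $\omega_s$ has conditional mean 1. Hence $\mathbb E\Delta=0$ and $\mathbb E\sum_s\omega_s\le T$.

Let $Y_s=(L/T)\omega_sV_s$ if $s\le\tau$, $p_s<1$ and $\zeta_s(U)<1$, and let $Y_s=0$ otherwise. The choice of $p_s$ gives $0\preceq Y_s\preceq I$. By Lemma 12, the conditional means sum to at most $4LI$. Lemma 11 then gives $\mathbb E\|\sum_sY_s\|\le8L$. The rounds with $p_s=1$ contribute at most $4T$ to $W$, again by Lemma 12. So $\mathbb EW\le12T$.

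Lemma 7 and the identity $|G|=\sum_{s\in G}\omega_sp_s$ now give
$$\mathbb E\sum_{s\in G}\omega_sb_s\le1+7800\lambda L,\qquad\mathbb E|G|\le\mathbb E\sum_{s\in G}\omega_sb_s+\frac{3\lambda L}T\,\mathbb EW\le1+7836\lambda L.$$
By Lemma 6, the conditional expected regret of the epoch against $U$ is at most
$$3\cdot10^4M\lambda L-\frac M{10}\mathbb Em_\tau\le\frac M{10}\mathbb E[N-m_\tau].$$

Sum over the at most $T$ epochs and take expectations. Every epoch except the last has $m_\tau=N$, so the total is at most $MN/10$. Passing from $U$ to the best comparator adds at most 1. Mixing and normalization add $O(L)$ as before. The cost is bounded in Appendix C. ∎

## Appendix C. Solving the HERONS optimization problem

**Lemma 14.** *Algorithm 1 can be run while storing $O(NnL)$ rounds individually, together with $O(N)$ quadratic functions on $\mathcal V$. This holds whether or not $K\le\lambda$.*

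*Proof.* Let $Z_s=V_s-\theta_sI$, so that $\zeta_s(X)=\langle Z_s,X\rangle$ on $\mathcal A$. Maintain $N$ disjoint sets of rounds $S_1,\dots,S_N$, initially empty, and the operators $A_j=\mathrm{Id}+\sum_{s\in S_j}Z_s\otimes Z_s$. A round stays in its set after it is retired.

At the end of round $t$, place $t$ in a set $S_j$ with $\langle Z_t,A_j^{-1}Z_t\rangle>\frac18$, if there is one. Otherwise *merge* it: add $-cz_t+M(-\zeta_t+\zeta_t^2/2)$ and $\zeta_t^2$ to two running sums, and forget the round. Each insertion multiplies $\det A_j$ by more than $9/8$, and $\log\det A_j=O(nL)$. Hence $|S_j|=O(nL)$.

Let $\tilde\Phi$ be $F_{t-1}-\psi$ with the surrogates of merged rounds replaced by their stored quadratics. We perform step 2 with $\psi+\tilde\Phi$ in place of $F_{t-1}$. We show by induction on $t$ that this is a valid execution of Algorithm 1 in which no merged round is retired.

At the start of round $t$ we have $Q_{t-1}<N$, so some set $S_j$ contributes less than 1 to $Q_{t-1}$. This set contains no retired round, and therefore $\langle X_t,A_jX_t\rangle\le2$. Since $A_j$ only grows, every merged round $r$ satisfies
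$$\zeta_r(X_t)^2\le\langle Z_r,A_j^{-1}Z_r\rangle\,\langle X_t,A_jX_t\rangle\le\tfrac14.$$
Thus $\psi+\tilde\Phi$ and $F_{t-1}$ have the same gradient at $X_t$, and Lemma 13 applies with $\Phi=\tilde\Phi$. It gives $\langle V_r,H_t\rangle^2\le3b_t\le\frac18$, so
$$\zeta_r(X_{t+1})\le\tfrac12+\tfrac1{\sqrt8}<1.$$
The two gradients therefore also agree at $X_{t+1}$, which makes $X_{t+1}$ a valid output of step 2. No merged round is retired, and $Q_t$ can be computed from the stored data. ∎

In both versions, step 2 now asks for a leader of a function on $\mathcal A$ of the form
$$\Psi(X)=\psi(X)+\langle C_0,X\rangle+\sum_{j=1}^mh_j(\langle C_j,X\rangle),$$
up to an additive constant. Each $h_j$ is a nonnegative multiple of $q$, of $\chi$, or of the square function. For Sampled HERONS, $m\le N+1$. For Algorithm 1, the merged quadratic form is a sum of at most $n$ squares, so $m=O(NnL)$.

Call a quantity *polynomial* if it is bounded by a fixed power of $dT$. By (2) and $\omega_s\le24T$, all coefficients of $\Psi$ are polynomial, and so is $1/c$.

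**Lemma 15.** *A leader of $\Psi$ can be computed with $O(nm+m^2)$ memory. The time is $\tilde O(d\,\mathrm{poly}(m))$ for portfolios and $\tilde O(d^3\,\mathrm{poly}(m))$ for quantum states.*

*Proof.* Because of the barrier, the minimizer $X^\star$ is positive definite, so $\langle\nabla\Psi(X^\star),I/d-X^\star\rangle=0$. The entropy contributes at most 0 to this expression, since $I/d$ minimizes it. The terms outside $\psi$ contribute a polynomial amount. The barrier contributes $-3c\,(\mathrm{Tr}((X^\star)^{-1})/d-d)$. Hence $\|(X^\star)^{-1}\|$ is polynomial. It follows that $\nabla\Psi$ has a polynomial Lipschitz constant on an inverse-polynomial neighborhood of $X^\star$. Every point of $\mathcal A$ within a suitable inverse-polynomial distance of $X^\star$ is therefore a leader.

We find such a point through the dual. Let $B$ be a polynomial bound on all $\|C_j\|$. For $y\in\mathbb R^m$, define
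$$\mathcal L(X,y)=\psi(X)+\Big\langle C_0+\sum_jy_jC_j,\,X\Big\rangle-\sum_j\max_{|v|\le B}\big(y_jv-h_j(v)\big)\ \le\ \Psi(X).$$
Let $X(y)$ minimize $\mathcal L(\cdot,y)$ over $\mathcal A$, and let $\mathcal D(y)$ be the minimum value. The function $\mathcal D$ is concave, with a polynomial Lipschitz constant. It attains its maximum $\Psi(X^\star)$ at $y_j=h_j'(\langle C_j,X^\star\rangle)$, which lies in a box of polynomial size. By Lemma 9, $\psi$ is 1-strongly convex on $\mathcal A$, so
$$\tfrac12\|X(y)-X^\star\|_F^2\le\mathcal L(X^\star,y)-\mathcal D(y)\le\max\mathcal D-\mathcal D(y).$$
It thus suffices to maximize $\mathcal D$ to inverse-polynomial accuracy. The ellipsoid method (Grötschel et al., 1988) does so in $\tilde O(\mathrm{poly}(m))$ steps and stores $O(m^2)$ numbers. Each step needs an approximate value and supergradient of $\mathcal D$.

These are obtained from $X(y)$ and the $m$ scalar maximizations. The matrix $X(y)$ is diagonal in an eigenbasis of $C_0+\sum_jy_jC_j$. If the latter has eigenvalues $\gamma_i$, then the eigenvalues $x_i$ of $X(y)$ solve
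$$M\lambda\log x_i-3c/x_i+\gamma_i=\nu,\qquad\sum_ix_i=1.$$
Each $1/x_i$ is polynomial, by the argument used for $X^\star$. Nested bisection solves these monotone equations to accuracy $\eta$ in $d\cdot\mathrm{polylog}(dT/\eta)$ operations. For portfolios no eigendecomposition is needed. ∎

There are $O(\log n)$ copies, each with $N=O(\lambda L)$ and $\lambda\le2n$. In Theorem 4 they also have $\lambda\le2\bar K$. Lemmas 14 and 15 therefore give the costs stated in Corollary 3 and Theorem 4.

## Appendix D. Lower bound omitted proofs

**Proof of Theorem 8.** We identify diagonal matrices with vectors and give two distributions. The theorem follows by taking the one with the larger bound.

*The term $k$.* If the return is a uniformly random basis vector, independent of the past, then Jensen's inequality shows that the learner's expected loss is at least $\log d$.

For $k=1$, repeat one such vector in all rounds. The best comparator has loss 0, so the expected regret is at least $\log2$.

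For $k\ge2$, use $j=\lfloor k/2\rfloor$ independent such vectors, followed by all-ones vectors. The rank is at most $j+1\le k$. The average of the $j$ basis vectors has total loss at most $j\log j$. The expected regret is thus at least $j\log(d/j)=\Omega(k)$. This already proves the theorem when $k>d/2$.

*The term $\varepsilon\sqrt{kT}$.* Suppose that $k\le d/2$, and put
$$h=\Big\lfloor\frac d{2k}\Big\rfloor\ge\frac d{4k},\qquad\eta=\min\Big\{\varepsilon,\frac d{32\sqrt{kT}}\Big\}.$$
Index $2kh$ of the assets by $(g,j,\pm)$, with $g\le k$ and $j\le h$. In round $t$, draw a uniform group $g_t$ and independent uniform signs $y_{t,1},\dots,y_{t,h}$. Asset $(g_t,j,\pm)$ returns $1\pm\eta y_{t,j}$, and all other assets return 0. The indicator vectors of the groups $g_t$ form a $(k,\varepsilon)$-model. Each asset has expected return at most $1/k$, so the learner's expected log wealth is at most $-T\log k$.

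Let $S_{g,j}=\sum_{t:g_t=g}y_{t,j}$, and let $s_{g,j}$ be its sign, with ties broken to $+$. The comparator puts weight $1/(kh)$ on each asset $(g,j,s_{g,j})$. Its return in round $t$ is $(1+\eta\bar y_t)/k$, where $\bar y_t=\frac1h\sum_js_{g_t,j}\,y_{t,j}$.

We have $\mathbb ES_{g,j}^2=T/k$ and, since $T\ge k$, also $\mathbb ES_{g,j}^4\le4(T/k)^2$. Hölder's inequality gives
$$\mathbb E|S_{g,j}|\ge\frac{(\mathbb ES_{g,j}^2)^{3/2}}{(\mathbb ES_{g,j}^4)^{1/2}}\ge\frac12\sqrt{T/k}.$$
Therefore
$$\Sigma:=\mathbb E\sum_t\bar y_t=\frac1h\sum_{g,j}\mathbb E|S_{g,j}|\ge\frac12\sqrt{kT}.$$

Conditionally on $g_1,\dots,g_T$, the variable $\bar y_t$ is an average of $h$ independent, identically distributed signs. Their mean $\alpha_t$ lies in $[0,1]$, by symmetry among the rounds of a group. The conditional second moment of $\bar y_t$ is thus at most $\alpha_t^2+1/h\le\alpha_t+1/h$. Hence $\mathbb E\sum_t\bar y_t^2\le\Sigma+T/h$.

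Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the expected regret is at least
$$\eta\Sigma-\eta^2\Big(\Sigma+\frac Th\Big)\ge\frac{\eta\sqrt{kT}}4-\frac{4\eta^2kT}d\ge\frac{\eta\sqrt{kT}}8=\frac18\min\Big\{\varepsilon\sqrt{kT},\ \frac d{32}\Big\}.\qquad∎$$
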